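# Moment Bounds for Two-Stage Stochastic Programs: The Price of Few Refinement Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far partitioning can improve the first and cross moment bounds of Edirisinghe and Ziemba. We fix the first stage decision and take the worst case over 1-Lipschitz recourse functions and arbitrary joint distributions on a cube. There are $K$ random constraint parameters and $L$ random cost parameters, with $d=K+L$ and $m=\min(K,L)$ fixed. The number of cells needed for a gap $\varepsilon$ depends on how often the partition alternates between the two groups. For $m\ge2$, up to logarithmic factors, it is $\varepsilon^{-d}$ if the groups are partitioned separately, and $\varepsilon^{-(d+m)/2}$ if one is partitioned conditionally on the other. For $r$ alternating rounds we determine the exponent within an additive term depending only on $r$. The number of rounds needed to reach the best exponent, $d/2$, lies between $\frac12\log_2(3m)$ and $\log_2m+4$. The lower bounds persist when all moments up to any fixed degree are used.

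**1. Introduction.** When an expected recourse cost cannot be computed, one can bracket it by moment bounds and partition the domain until the bracket is narrow. Each cell enlarges the approximating problems, so it matters how many cells a given accuracy requires. We show that when both costs and constraints are random, the answer depends on the order in which they are refined.

Consider the fixed recourse problem

$$\phi(x,\xi,\eta):=\min_y\{q(\eta)'y:\ Wy=h(\xi)-T(\xi)x,\ y\ge0\}.\tag{1}$$

Fix $x$, and write $z=(\xi,\eta)$ and $f(z)=\phi(x,\xi,\eta)$. We call $\xi$ and $\eta$ the two *blocks*. Assume:

(A1) $z$ ranges over $\Omega:=[0,1]^K\times[0,1]^L$, where $K,L\ge1$;

(A2) $q,h,T$ are affine, and $f$ is finite on $\Omega$;

(A3) $|f(z)-f(\tilde z)|\le\|z-\tilde z\|_1$ on $\Omega$.

Then $f$ is a *saddle function*: it is convex in $\xi$ and concave in $\eta$. Let $\mathcal F$ be the class of all saddle functions on $\Omega$ satisfying (A3). Put $d=K+L$ and $m=\min(K,L)$.

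Edirisinghe and Ziemba (1994, Theorem 2.12) obtained the best bounds on $Ef$ over a product of polytopes, given the first moments and the cross moments $E[\xi_k\eta_l]$. They closed by asking how to partition the domain economically. Simplicial schemes are developed in Frauendorfer (1992), refinement rules are tested in Edirisinghe and Ziemba (1996), and second moments are added in Edirisinghe (1996). See Maggioni and Spinelli (2027) for a survey.

In the pure convex case, the theorem of Dudley (1974) gives a gap $\varepsilon$ with a single subdivision into $O(\varepsilon^{-d/2})$ polytopes, and this order is optimal. For product partitions with arbitrary polyhedral factors, we know of no earlier lower bound with an exponent above $d/2$.

We prove such bounds in §2. A successive product partition can be read as a communication protocol between the blocks. Our construction is a geometric version of pointer chasing, which Papadimitriou and Sipser (1984) and Nisan and Wigderson (1993) used to separate numbers of rounds. The pointers come from the Cantor construction of Whitney (1935). In §3 we construct economical partitions, adapting to saddle functions the polar volume argument of Arya, Arya, da Fonseca and Mount (2022). In §4 the examples are realized as linear programs and the proofs are assembled.

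**1.1. Bounds on a partition.** A *product partition* $\mathcal P$ is a finite cover of $\Omega$ by cells $Z=A\times B\subset\Omega$ with disjoint interiors, where $A$ and $B$ are full-dimensional polytopes. Common boundary points are assigned by any measurable rule. For a distribution $P$, the gap between the Edirisinghe–Ziemba bounds is

$$G(f,P,\mathcal P)=\sum_{Z\in\mathcal P}P(Z)\Big[\sup_\mu\int f\,d\mu-\inf_\mu\int f\,d\mu\Big].\tag{2}$$

Here $\mu$ ranges over the probability measures on $Z$ having the first and cross moments of $P(\cdot\mid Z)$. These moments determine the expectation of every *biaffine* function, that is, one affine in each block. Hence $G\le2\varepsilon$ whenever $f$ is within $\varepsilon$ of a biaffine function on each cell.

For $s\ge2$, define $G_s\le G$ by prescribing all moments of degree at most $s$. No valid bounds based only on these cell moments can have a gap below $G_s$.

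A *round* chooses a block and subdivides that factor of every current cell into any number of polytopes. Different cells may be subdivided differently. An *$r$-round partition* arises from $\{\Omega\}$ in $r$ rounds that alternate between the blocks, starting with either. This covers every sequence of one-factor splits that changes block at most $r-1$ times along each branch. A *grid* is a two-round partition of the form $\{A\times B:A\in\mathcal A,\ B\in\mathcal B\}$.

Let $N_r(\varepsilon)$ be the least $N$ such that every recourse function satisfying (A1)–(A3) and every $P$ admit an $r$-round partition with at most $N$ cells and $G\le\varepsilon$. The partition may depend on both $f$ and $P$. Define $N_{r,s}$ with $G_s$ in place of $G$, and define $N_{\rm grid}$ and $N_{{\rm grid},s}$ likewise.

Positive constants $c,C$ depend only on $K,L,r,s$. We write $a\preceq b$ for $a\le C\log^C(3/\varepsilon)\,b$. Put

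$$D_r:=\sum_{1\le j<r,\ r-j\text{ odd}}2^j=2\lfloor2^r/3\rfloor,$$

so that $D_2,D_3,D_4,D_5,\ldots=2,4,10,20,\ldots$

THEOREM 1.1. *If $m\ge2$, then for every $s\ge2$,*

$$\varepsilon^{-d}\preceq N_{{\rm grid},s}\le N_{\rm grid}\preceq\varepsilon^{-d},\qquad \varepsilon^{-(d+m)/2}\preceq N_{2,s}\le N_2\preceq\varepsilon^{-(d+m)/2}.$$

THEOREM 1.2. *For all $r,s\ge2$,*

$$\varepsilon^{-d/2-\max\{0,\ m/D_r-2^{r-1}\}}\preceq N_{r,s}\le N_r\preceq\varepsilon^{-d/2-m/D_r}.$$

In particular, for each $r$, one more round lowers the exponent once $m$ is large enough.

THEOREM 1.3. *The least $r\ge2$ for which $N_r(\varepsilon)=O(\varepsilon^{-d/2})$ satisfies*

$$\tfrac12\log_2(3m)\le r\le\log_2m+4.$$

*The same holds for $N_{r,s}$, for every $s\ge2$.*

For a centrally symmetric set $S$, we write $\lambda S$ for its dilation about its center. Diameters are Euclidean. We use John's theorem: a convex body in $\mathbb R^d$ lies between an ellipsoid and its $d$-fold dilation.

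**2. Lower bounds on the number of cells.** Throughout this section $r,s\ge2$ are fixed, $\varepsilon=4^{-n}$ with $n$ large, and $Q(z):=(|\xi|^2-|\eta|^2)/2$. For a box $S$, let $\Phi_S:\Omega\to S$ be the coordinatewise increasing affine bijection. It defines the *$S$-coordinates*.

The idea is to place a narrow region of high curvature in one block, at a position specified by the other block. Inside it, the narrow coordinates specify the position of the next such region, and so on.

**2.1. Hiding curvature.** A *pattern* $(I,J,p)$ consists of a set $I$ of $k\ge1$ coordinates of one block, a set $J$ of $2k$ coordinates of the other, and an integer $1\le p\le n$. Put $w=4^{-p}$.

Build a tree of cubes of depth $p$ with root $[0,1]^J$. To obtain the children of a cube, bisect it in every coordinate and shrink each of the $4^k$ parts about its center by the factor $1-1/(2p)$. Cubes at level $i$ have side at least $2^{-i-1}$. Build a second tree from $[0,1]^I$ by dividing each cube into $4^k$ equal cubes. Fix an isomorphism $U\mapsto U^*$ from the first tree to the second.

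In each leaf $U$ of the first tree, choose a dyadic cube $U^\circ$ of side $2^{-p-4}$ with $5U^\circ\subset U$. The *boxes of the pattern* are the sets

$$U^*\times U^\circ\times U',\tag{3}$$

where $U$ is a leaf and $U'$ is any dyadic cube of side $2^{-p}$ in the remaining coordinates. Their total volume is $16^{-2k}w^k$.

LEMMA 2.1. *Let $g$ be a smooth saddle function on $\mathbb R^d$ with Lipschitz constant $\Lambda$ on $5\Omega$. For each pattern there is a smooth saddle function $g^\#$ on $\mathbb R^d$, with Lipschitz constant $Cp^2\Lambda$ on $5\Omega$, such that $g^\#\circ\Phi_S-wg$ is a saddle function on $3\Omega$ for every box $S$ of the pattern.*

PROOF. We may assume that $\Lambda=1$, that $g(0)=0$, and that $I$ belongs to $\xi$. Choose a smooth convex $H$ on $\mathbb R^I$ with $|\nabla H|\le C$ and $H(u)=|u|^2/(2w)$ on $[-3w,3w]^I$.

Write $c_U$ for the center of $U^*$ and $U^-$ for the parent of $U$. For $U$ at level $i\ge1$, choose a smooth function $0\le\chi_U\le1$ that equals 1 on $U$ and is supported in the interior of the part from which $U$ was shrunk. Its first and second derivatives can be bounded by $Cp2^i$ and $Cp^24^i$. Define

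$$\Gamma(\xi,\eta)=H(\xi_I-c_{\rm root})+\sum_{U\ne{\rm root}}\chi_U(\eta_J)\big[H(\xi_I-c_U)-H(\xi_I-c_{U^-})\big].$$

The cubes $U$ with $\eta_J\in\operatorname{supp}\chi_U$ form a chain, and all their cutoffs except the last equal 1 near $\eta_J$. Thus $\Gamma(\cdot,\eta)$ is a convex combination of two translates of $H$, and at most one summand has nonzero $\eta$-derivatives. The bracket at level $i$ is $O(4^{-i})$. Therefore $\Gamma$ is convex in $\xi$, and its gradient and $\eta$-Hessian are $O(p^2)$. On each $5S$ its $\xi$-Hessian is $w^{-1}{\rm Id}_I$, where ${\rm Id}_I$ is the projection onto the coordinates $I$.

Take a smooth $0\le\chi\le1$ that equals 1 on $3\Omega$ and is supported in $5\Omega$. By the product rule, the $\xi$-Hessian of $\chi g$ is at least $-C\,{\rm Id}$, and its $\eta$-Hessian is at most $C\,{\rm Id}$. Hence $g_S:=w(\chi g)\circ\Phi_S^{-1}$ is supported in $5S$ and satisfies

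$$|\nabla g_S|\le C,\qquad\nabla^2_\xi g_S\ge-C(w^{-1}{\rm Id}_I+{\rm Id}),\qquad\nabla_\eta^2g_S\le C\,{\rm Id}.$$

The boxes $5S$ have bounded overlap. So for suitable constants,

$$g^\#:=\sum_Sg_S+C_1\Gamma+C_2p^2Q$$

is a saddle function, and remains one when any single $g_S$ is omitted. Finally, $g_S\circ\Phi_S=wg$ on $3\Omega$. □

We now nest the boxes. Let $0\le j\le r-1$, and let $S_1,\dots,S_j$ be boxes of patterns with parameters $k_i,w_i$. Put $S=\Phi_{S_1}\circ\dots\circ\Phi_{S_j}(\Omega)$ and

$$a_S=\prod_iw_i,\qquad\rho_S=\prod_iw_i^{-k_i},\qquad\delta_S=\sqrt{\varepsilon/a_S}.$$

We call $S$ a *window* of depth $j$ if $a_S\ge\varepsilon$. Its *type* is its sequence of patterns, and windows of different types are regarded as distinct. The *tiles* of $S$ are the dyadic cubes of side $\delta_S$ in $S$-coordinates. The following facts come directly from (3).

(W1) There are at most $Cn^{r-1}$ types. The windows of one type are dyadic boxes with disjoint interiors and are translates of one another. They satisfy $\sum\rho_S\operatorname{vol}S\le1$.

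(W2) The sides of $S$ lie between $ca_S$ and $\sqrt{a_S}$.

(W3) A tile of $S$ has sides at most $\sqrt\varepsilon$ and volume at least $c\,\varepsilon^{d/2}\rho_S^{-1/2}$.

Set $f_0=Q$ and $f_{i+1}=Q+\sum f_i^\#$, summing over all patterns. By induction, $f_{r-1}$ has Lipschitz constant at most $n^C$ on $5\Omega$, and

$$f_{r-1}\circ\Phi_S-a_SQ\ \text{ is a saddle function on }3\Omega\text{ for every window }S.\tag{4}$$

**2.2. Moments of higher degree.** The curvature in (4) leaves room for a perturbation that polynomials cannot follow.

LEMMA 2.2. *There is a saddle function $f$ on $3\Omega$, with Lipschitz constant at most $n^C$, having the following property. If $S$ is a window, $Y\subset2S$ is a convex body of diameter at least $\delta_S/2$ in $S$-coordinates, and $\pi$ is a polynomial of degree at most $s$, then*

$$\int_Y|f-\pi|\,dz\ge c\,\varepsilon n^{-2}\operatorname{vol}Y.$$

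PROOF. Let $M=C_3n$ with $C_3$ a large integer, and put $\ell_S=\delta_S/(4M(s+2))$. In the coordinates of each window $S$, cover $2\Omega$ by lattice cubes of diameter $\ell_S/4$. To each cube attach a smooth bump that equals $\varepsilon M^{-2}$ on the cube and is supported in its double. Its second derivatives in $S$-coordinates are $O(a_S)$. By (W2), its gradient in the original coordinates is $O(1)$.

Let $f$ be $Cn^{r-1}f_{r-1}$ plus the sum of all these bumps, with independent random signs. Each point lies in $O(n^{r-1})$ supports. By (4), $f$ is a saddle function for every choice of signs, and it has the stated Lipschitz constant.

In $S$-coordinates, consider a progression $z+ih\in2\Omega$, $0\le i<M(s+2)$, with $|h|=\ell_S$. Split it into $M$ consecutive groups of $s+2$ points, and form the $(s+1)$st difference of $f$ on each group. For each group, some bump equals $\varepsilon M^{-2}$ at its first point and vanishes on the rest of the progression. Condition on all signs other than those of these $M$ bumps. The differences are then independent, and each has modulus at least $\varepsilon M^{-2}$ with probability at least $1/2$. By Hoeffding's inequality, at least $M/4$ of them do, except with probability $e^{-M/8}$.

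There are at most $Cn^{r-1}\varepsilon^{-d}$ windows. For each, the admissible pairs $(z,h)$ have an $\varepsilon^2$-net of size $C\varepsilon^{-4d}$. For $C_3$ large, a union bound and the Lipschitz estimate give signs for which every progression has at least $M/4$ differences of modulus at least $\varepsilon M^{-2}/2$. These differences annihilate $\pi$, so

$$\sum_i|f-\pi|(z+ih)\ge c\varepsilon/M.\tag{5}$$

Choose $z_1,z_2\in Y$ at distance $\delta_S/2$, and let $h$ point from $z_1$ to $z_2$. For $z\in(z_1+Y)/2$, the progression stays in $Y$. Integrating (5) over these $z$ gives $M(s+2)\int_Y|f-\pi|\ge c\varepsilon M^{-1}\operatorname{vol}Y$. □

Fix this $f$, and let $P$ have density on $\Omega$ proportional to $\sum_S\rho_S\mathbf 1_{2S}$. By (W1), the integral of this sum is at most $Cn^{r-1}$.

For a cell $Z$ and a window $S$, call the pair $(Z,S)$ *long* if $\operatorname{vol}(Z\cap S)>0$ and $Z\cap2S$ has diameter at least $\delta_S/2$ in $S$-coordinates. Define

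$$\Delta(\mathcal P):=\sum_{(Z,S)\text{ long}}\rho_S\operatorname{vol}(Z\cap S).$$

COROLLARY 2.3. *Every product partition satisfies $G_s(f,P,\mathcal P)\ge c\,\varepsilon n^{-r-1}\Delta(\mathcal P)$.*

PROOF. Write $P_Z=P(\cdot\mid Z)$. By $L^1$ duality there is a function $|\sigma|\le1$, orthogonal under $P_Z$ to all polynomials of degree at most $s$, with $\int\sigma f\,dP_Z=\inf_\pi\int|f-\pi|\,dP_Z$. Both $(1+\sigma)P_Z$ and $(1-\sigma)P_Z$ have the prescribed moments. Hence $G_s\ge\sum_Z\inf_\pi\int_Z|f-\pi|\,dP$. Apply Lemma 2.2 to $Z\cap2S$ for each long pair. □

**2.3. Following the rounds.** It remains to show that a partition with few cells and few rounds has many long pairs.

PROPOSITION 2.4. *A product partition $\mathcal P$ satisfies $\Delta(\mathcal P)\ge c$ or $|\mathcal P|\ge cn^{1-r}\varepsilon^{-\kappa}$, where one may take*

(i) *$\kappa=d/2$ in all cases;*

(ii) *$\kappa=d/2+m/D_r-2^{r-1}$ if $\mathcal P$ has $r$ rounds;*

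(iii) *$\kappa=(d+m)/2$ if $\mathcal P$ has $r=2$ rounds and $m\ge2$;*

(iv) *$\kappa=d$ if $\mathcal P$ is a grid, $r=2$ and $m\ge2$.*

PROOF. Call a cell *small* if its diameter is at most $\sqrt\varepsilon$. Every point of any other cell $Z$ is an endpoint of a segment in $Z$ of length $\sqrt\varepsilon/2$. By (W2) and $\delta_S\le1$, it follows that

$$Z\text{ not small and }\operatorname{vol}(Z\cap S)>0\quad\Longrightarrow\quad(Z,S)\text{ is long}.\tag{6}$$

Taking $S=\Omega$ proves (i). If $m<2^{r-1}$, then (i) implies (ii). So assume $m\ge2^{r-1}$, put $k_j=2^{r-1-j}$, and let $\mathcal P_j$ be the partition after $j$ rounds.

*States.* A state of depth $j$ is a triple $(R,S,J)$ such that:

(a) $S$ is a window of depth $j$ whose $i$th pattern has $|I|=k_i$;

(b) $R$ has positive volume and is the intersection of a cell of $\mathcal P_j$ with a box that is a union of tiles of $S$;

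(c) $J$ consists of $k_j$ coordinates of the block not cut in round $j+1$, and in $S$-coordinates the uniform distribution on $R$ has $J$-marginal density at least $2^{-d}$ on $[0,1]^J$.

The *mass* of a subset of $R$ is $\rho_S$ times its volume in the original coordinates. We start with one state $(\Omega,\Omega,J)$ of depth 0 and mass 1.

*Step $j$, for $1\le j\le r-1$.* Take a state $(R,S,J)$ of depth $j-1$ and work in $S$-coordinates. Suppose that round $j$ cuts $\xi$; the other case is symmetric. Split $R$ according to round $j$, and then along the dyadic lattice of mesh $\delta_S$ in $\xi$. Consider a resulting *piece* $A\times B$ of positive volume, and put $k=k_j$.

Let $p$ be the least integer such that, for some set $I$ of $k$ coordinates, the projection $A_I$ contains an axis-parallel cube of side $8w$, where $w=4^{-p}$. Then $w\le\delta_S/8$. Write $w=\delta_S\varepsilon^{\alpha_j}$ with $\alpha_j>0$.

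By the Cauchy–Binet formula, a $k$-dimensional ball of radius $\ell$ has a projection onto $k$ coordinates that contains a ball of radius $c\ell$. The minimality of $p$ therefore bounds the $k$th largest semiaxis of the John ellipsoid of $A$ by $Cw$. Thus $\operatorname{vol}A\le C\delta_S^{k-1}w^{K-k+1}$. In the original coordinates, (W2) gives

$$\operatorname{vol}A\le C\varepsilon^{K/2+\alpha_j(m-k_1+1)}.\tag{7}$$

If $a_Sw<\varepsilon$, declare the piece *stopped*. Otherwise $p\le n$. Choose $o\in A$ projecting to the center of the cube of side $8w$, and put $\hat A=(o+A)/2$. Intersect the piece with those boxes (3) of the pattern $(I,J,p)$ for which $U^*$ meets $\hat A_I$. Each intersection of positive volume, together with its new window and the set $I$, becomes a state of depth $j$.

We verify this claim. Property (a) is clear. Property (b) holds because the new tiles are dyadic boxes whose sides are at most $\delta_S$ in $S$-coordinates.

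For (c), the inequality $a_Sw\ge\varepsilon$ means $2^{-p}\ge\delta_S$. Hence the $\xi$-factor of the new state is exactly $A\cap\{\xi_I\in U^*\}$. The set $A_I$ contains the cube of side $4w$ centered at any point of $\hat A_I$. So $u,v\in U^*$ implies $2u-v\in A_I$. By convexity, the fiber of $A$ over $u$ contains a half-size copy of the fiber over $v$. The fiber volumes over $U^*$ therefore differ by a factor of at most $2^K$, which proves (c).

By (c) for the parent state, the new states occupy a fraction at least $2^{-K}2^{-d}\operatorname{vol}U^\circ\ge cw^k$ of the piece. Their weight $\rho$ is $w^{-k}\rho_S$. They consequently retain a constant fraction of its mass.

After $r-1$ steps, either the states of depth $r-1$ or the stopped pieces have total mass at least $c$. Within each of these two families, interiors are disjoint.

*Case 1: the states of depth $r-1$ have mass at least $c$.* For such a state, round $r$ leaves the block containing $J$ uncut. By (c), every final cell $Z$ that meets $R$ in positive volume does so in a set of diameter at least 1 in $S$-coordinates. So $(Z,S)$ is long, and $\Delta(\mathcal P)\ge c$.

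*Case 2: the stopped pieces have mass at least $c$.* By (6), either $\Delta(\mathcal P)\ge c/2$ or half of this mass lies in small cells. Assume the latter.

Consider a piece stopped at step $j$, with window $S$ and history $w_1,\dots,w_j$. Write $w_1\cdots w_i=\varepsilon^{1-y_i}$. Then

$$y_0=1,\qquad y_i=y_{i-1}/2-\alpha_i,\qquad y_j<0,$$

so $\sum_{i\le j}2^i\alpha_i>1$. Let $\alpha$ and $\beta$ be the largest $\alpha_i$ among the $\xi$-steps and the $\eta$-steps, respectively, with value zero if there is no such step. The numbers $2^i$ with $1\le i<r$ and $i$ of one parity sum to at most $D_r$. Hence $\alpha+\beta>1/D_r$.

Each factor of the piece lies in the corresponding factor of every ancestor. Apply (7) at the two maximizing steps, using (W3) for a block that had no step. This shows that the piece meets each tile $V$ of $S$ in volume at most

$$v:=C\varepsilon^{d/2+(m-k_1+1)/D_r}.$$

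The piece is the intersection of a cell of $\mathcal P_j$ with a union of tiles. So if it meets $Z\cap V$ in positive volume, where $Z$ is a final cell, then it contains $Z\cap V$. The stopped pieces with window $S$ thus have total mass at most $\rho_Sv$ in $Z\cap V$.

By (W1) and (W3), a small cell meets at most $C\rho_S^{1/2}$ tiles of windows of the type of $S$. Its stopped mass is therefore at most $Cn^{r-1}\rho^{3/2}v$, where $\rho$ is the largest weight of a stopped piece. Hence

$$|\mathcal P|\ge cn^{1-r}\rho^{-3/2}\varepsilon^{-d/2-(m-k_1+1)/D_r}.\tag{8}$$

By (a), $\rho\le\varepsilon^{-k_1}$. Since $\frac32k_1+(k_1-1)/D_r\le2k_1=2^{r-1}$, we obtain (ii). If $r=2$, then $k_1=1$ and every stopped piece has window $\Omega$. So $\rho=1$, and (8) gives (iii).

For (iv), regard the grid as cutting $\xi$ first. Every stopped piece has $w<\varepsilon$, hence volume at most $C\varepsilon^K$. A member of $\mathcal A$ that is a factor of a small cell gives rise to $O(1)$ pieces. Thus $\Delta(\mathcal P)\ge c$ or $|\mathcal A|\ge c\varepsilon^{-K}$. Regarding the same grid as cutting $\eta$ first gives $\Delta(\mathcal P)\ge c$ or $|\mathcal B|\ge c\varepsilon^{-L}$. □

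**3. Partitions with few rounds.** The partitions in this section do not depend on $P$. We extend each $f\in\mathcal F$ to $\mathbb R^d$ by

$$f(\xi,\eta)=\min_{u\in[0,1]^K}\ \max_{v\in[0,1]^L}\{f(u,v)+\|\xi-u\|_1-\|\eta-v\|_1\}.$$

This preserves the saddle property and the Lipschitz constant.

**3.1. A covering by nearly biaffine regions.**

LEMMA 3.1. *Let $f\in\mathcal F$. To each $z\in\Omega$ and $0<t\le1$ one can assign a block diagonal matrix $E$ and a* frame *$S_t(z)=z+E[-\frac12,\frac12]^d$ such that:*

(i) *$\|E\|\le\sqrt t$, $\|E^{-1}\|\le C/t$, and $S_t(z)\subset CS_{t/2}(z)$.*

(ii) *If $\Phi:\Omega\to S_t(z)$ is the affine bijection with linear part $E$, then $(f\circ\Phi-b)/t\in\mathcal F$ for some biaffine $b$.*

(iii) *Every $X\subset\Omega$ contains finitely many points $z_i$ such that the sets $\frac12S_t(z_i)$ cover $X$ and*

$$\sum_i\frac1{\operatorname{vol}S_t(z_i)}\le Ct^{-d}.\tag{9}$$

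*In particular, there are at most $Ct^{-d/2}$ of these points.*

PROOF. Put $F=f+Q$ and $\theta=t/C_0$, with $C_0$ large. For a finite convex function $g$, let $\partial_\theta g(u)$ be the set of $p$ with $g(u+h)\ge g(u)+p'h-\theta$ for all $h$. We use the formula

$$\max_{p\in\partial_\theta g(u)}p'h=\inf_{\lambda>0}\frac{g(u+\lambda h)-g(u)+\theta}{\lambda};\tag{10}$$

see Hiriart-Urruty and Lemaréchal (1993, Chapter XI). Define

$$\Pi(z)=\partial_\theta[F(\cdot,\eta)](\xi)\times\partial_\theta[-F(\xi,\cdot)](\eta),\qquad\|h\|_z=\theta^{-1}\max_{p,\tilde p\in\Pi(z)}(p-\tilde p)'h.$$

The set $\Pi(z)$ lies in a fixed ball. By strong convexity it contains a ball of radius $\sqrt{2\theta}$. Hence $|h|/\sqrt\theta\le\|h\|_z\le C|h|/\theta$.

This norm is a sum of norms on the two blocks. By John's theorem there is a block diagonal $E$ such that its unit ball lies between $E[-1,1]^d$ and $CE[-1,1]^d$. Halving $\theta$ at most doubles the norm. This proves (i).

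For (ii), let $g(u,v)$ be $F(z+E(u,v))$ minus the affine function determined by the value, a $\xi$-subgradient and an $\eta$-supergradient of $F$ at $z$. If $\|E(u,0)\|_z<1$, then (10) gives $\lambda>0$ with $g(\lambda u,0)+\theta<\lambda\theta$. Since $g(\cdot,0)\ge0$, this forces $\lambda>1$, and convexity gives $g(u,0)\le\theta$. The same argument applies to $v$. So on $[-1,1]^d$,

$$0\le g(u,0)\le\theta,\qquad-\theta\le g(0,v)\le0.$$

The saddle property now gives $g(u,v)+g(-u,v)\ge-2\theta$ and $g(u,v)+g(u,-v)\le2\theta$. The four values $g(\pm u,\pm v)$ therefore have a sum in $[-4\theta,4\theta]$. Subtracting, we get

$$g(u,v)+g(-u,v)\le6\theta,\qquad g(u,v)+g(u,-v)\ge-6\theta.$$

Thus each of $g(\cdot,v)$ and $g(u,\cdot)$ is within $8\theta$ of a tangent at 0, and so within $C\theta$ of a linear function. Expanding in each block in turn gives

$$\Big|g(u,v)-\sum_{k,l}u_kv_l\,g(e_k,e_l)\Big|\le C\theta,$$

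where $e_k,e_l$ are unit vectors. On this region $Q$ is within $C\theta$ of an affine function, so $f$ too is within $C\theta$ of a biaffine function. The difference is a saddle function bounded by $C\theta$ on $[-1,1]^d$. It is therefore $C\theta$-Lipschitz on $[-\frac12,\frac12]^d$, and (ii) follows for $C_0$ large.

For (iii), choose points $z_i\in X$ successively, each outside the preceding half-frames, until $X$ is covered. By (i) the process ends. Moreover, $\|z_j-z_i\|_{z_i}\ge c$ for $i<j$.

Let $\Pi_i=\Pi(z_i)$, and let $\hat\Pi_i$ be its half-size copy about the center of its John ellipsoid. Then

$$p+(\Pi_i-\Pi_i)/(4d)\subset\Pi_i\quad\text{for }p\in\hat\Pi_i.\tag{11}$$

Since $(\Pi_i-\Pi_i)/\theta$ is polar to the unit ball of $\|\cdot\|_{z_i}$, we have $\operatorname{vol}\hat\Pi_i\ge c\theta^d/\operatorname{vol}S_t(z_i)$. All the $\hat\Pi_i$ lie in a fixed ball, so (9) follows once we show that they have bounded overlap.

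For $p\in\Pi_i$, the definition gives $F(\xi_j,\eta_i)-F(\xi_i,\eta_j)\ge p'(z_j-z_i)-2\theta$. Adding the corresponding inequality for $\tilde p\in\Pi_j$ yields

$$(p-\tilde p)'(z_j-z_i)\le4\theta.$$

Together with (11), this shows that $\|z_j-z_i\|_{z_i}\le16d$ whenever $\hat\Pi_i$ meets $\hat\Pi_j$. Now take all indices whose sets $\hat\Pi_i$ contain a given point, and form the maximum of their norms. In this norm the corresponding $z_i$ have mutual distances between $c$ and $32d$. By packing, there are at most $C$ of them. □

**3.2. Scheduling the cuts.**

PROPOSITION 3.2. *For $f\in\mathcal F$, $r\ge2$ and $0<\varepsilon\le1$, there is an $r$-round partition with $\preceq\varepsilon^{-d/2-m/D_r}$ cells, on each of which $f$ is within $C\varepsilon$ of a biaffine function. The order of the blocks depends only on $K,L,r$. The count remains valid after overlaying $d$ families of parallel hyperplanes, each involving one block and having spacing at least $\sqrt\varepsilon$.*

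PROOF. We may assume that $K=m$ and that $\varepsilon$ is small. Let round $r$ cut $\eta$. Put $\alpha=1/D_r$, and set $\alpha_j=\alpha$ if round $j$ cuts $\xi$ and $\alpha_j=0$ otherwise. The sequence $y_0=1$, $y_j=y_{j-1}/2-\alpha_j$ decreases to $y_{r-1}=0$.

Insert intermediate exponents as follows. Put $\beta_0=1$, and let $\beta_{i+1}$ be the larger of $\beta_i/2$ and the largest $y_j<\beta_i$. Stop at the first $\nu$ with $\varepsilon^{-\beta_\nu}\le2$. Then $\nu=O(\log\log(1/\varepsilon))$, and the $\beta_i$ include $y_0,\dots,y_{r-2}$. Write

$$a_i=\varepsilon^{1-\beta_i},\qquad t_i=a_{i+1}/a_i,\qquad\delta_i=\sqrt{\varepsilon/a_i}.$$

Build a tree of frames with root $\Omega$. In a frame of generation $i$, apply Lemma 3.1 with $t=t_i$ and $X=\Omega$ to the function normalized as in part (ii). The resulting frames are its children. Generation $\nu$ has at most $C^\nu\varepsilon^{-d/2}$ frames. On the intersection of such a frame with its ancestors, $f$ is within $C\varepsilon$ of a biaffine function. Any subset of a generation $i$ frame having diameter at most $ct_i$ in that frame's coordinates lies in a child.

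Each current cell will be assigned to a frame containing it. A *cut at generation $i$* subdivides the active factor by the lattice of mesh $\gamma\delta_i\varepsilon^{\alpha_j}$ in the coordinates of that frame. Here $j$ is the current round, and $\gamma=c_0^{\nu+1}$ with $c_0$ small.

By Lemma 3.1(i), in the coordinates of generation $l\ge i$ the factor so obtained has diameter at most

$$C^{\nu+1}\gamma\,\delta_i\varepsilon^{\alpha_j}a_i/a_l=C^{\nu+1}\gamma\,\varepsilon^{1-\beta_i/2+\alpha_j}/a_l.$$

This is at most $ct_l/2$ provided that

$$\beta_{l+1}\ge\beta_i/2-\alpha_j.\tag{12}$$

Round 1 is a cut at generation 0. Round $j\ge2$ starts at the generation with exponent $y_{j-2}$. It repeatedly cuts the active block and passes each cell to a child frame containing it. For $j<r$, it continues until the exponent is $y_{j-1}$ and then makes one more cut. Round $r$ continues until generation $\nu$.

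Every passage is possible. For the active factor, (12) holds with $l=i$. For the other factor, the last cut of round $j-1$ satisfies (12) down to the exponent $y_{j-2}/2-\alpha_{j-1}=y_{j-1}$.

It remains to count the cells. A final frame has diameter $O(\delta_i)$ in the coordinates of its generation $i$ ancestor. So it meets $O(\nu\gamma^{-1}\varepsilon^{-\alpha})$ of its ancestors' cutting hyperplanes in $\xi$, and $O(\nu\gamma^{-1})$ in $\eta$. It meets $O(1)$ of the overlaid hyperplanes. The cells assigned to it are distinct regions of this arrangement, so they number at most $(C\nu/\gamma)^d\varepsilon^{-\alpha K}$. Finally, $C^\nu$ and $1/\gamma$ are bounded by powers of $\log(1/\varepsilon)$. □

By (9), thin frames are scarce. This lets one extra round absorb a small excess in the exponent, together with the logarithms.

PROPOSITION 3.3. *If $r\ge2$ and $D_r>2m$, then each $f\in\mathcal F$ has an $(r+1)$-round partition with at most $C\varepsilon^{-d/2}$ cells, on each of which it is within $C\varepsilon$ of a biaffine function.*

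PROOF. Take $\varepsilon=4^{-n}$ small, and divide $\Omega$ into cubes of side $\sqrt\varepsilon$. For a cube with center $z$, let $t=\lambda\varepsilon$ be the least of $\varepsilon,2\varepsilon,4\varepsilon,\dots,1$ for which the cube lies in $\frac12S_t(z)$. This exists by Lemma 3.1(i).

If $\lambda>1$, then $S_{t/2}(z)$ has width $O(\sqrt\varepsilon)$ in some direction, and hence so does $S_t(z)$. For every $\lambda$ we therefore have

$$\operatorname{vol}S_t(z)\le C\lambda^{-1/2}t^{d/2}.$$

Apply Lemma 3.1(iii) to the centers having a given $\lambda$. By (9), this yields at most $C\lambda^{-1/2}t^{-d/2}$ frames. Each cube of this class has its center in some $\frac12S_t(z_i)$. It is a translate of the cube centered at $z_i$, so it lies in $S_t(z_i)$. Assign it to one such frame.

In each frame, apply Proposition 3.2 to the normalized function with accuracy $1/\lambda$, and restrict the partition to the assigned cubes. In frame coordinates, the hyperplanes bounding the cubes have spacing at least $\lambda^{-1/2}$, as that proposition permits. The total number of cells is at most

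$$C\varepsilon^{-d/2}\sum_{\lambda=1,2,4,\dots}\lambda^{m/D_r-1/2}\log^C(3\lambda)\le C\varepsilon^{-d/2}.$$

The initial division takes two rounds. Order them so that the second merges with the first round of Proposition 3.2. □

**4. Application to stochastic programming.** We now transfer the examples of §2 to linear recourse.

PROPOSITION 4.1. *Every $f\in\mathcal F$ is a uniform limit of recourse functions (1) satisfying (A1)–(A3).*

PROOF. Let the interior points $(\xi^i,\eta^i)$ form a $\tau$-net of $\Omega$ in the $\ell_1$ norm. Let $q_i$ be an affine majorant of $f(\xi^i,\cdot)$ touching it at $\eta^i$. Its slopes have modulus at most 1. Define

$$\phi(\xi,\eta)=\min_{\lambda,y^+,y^-\ge0}\Big\{\sum_i\lambda_iq_i(\eta)+\mathbf 1'(y^++y^-):\ \sum_i\lambda_i\xi^i+y^+-y^-=\xi,\ \sum_i\lambda_i=1\Big\}.$$

This has the form (1) with $T=0$, and it satisfies (A1)–(A3). Convexity and the Lipschitz property of $f$ give $\phi\ge f$. Putting all weight on a nearest net point gives $\phi\le f+2\tau$. □

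PROOF OF THEOREMS 1.1–1.3. Divide the function of Lemma 2.2 by $n^C$, so that it belongs to $\mathcal F$. Consider any class of partitions in Proposition 2.4, with its exponent $\kappa$. By Corollary 2.3, every partition in that class with fewer than $cn^{1-r}4^{n\kappa}$ cells has $G_s\ge4^{-n}n^{-C}$.

Changing $f$ uniformly by at most $\tau$ changes every gap by at most $2\tau$. By Proposition 4.1, the same conclusion holds for a recourse function, with half the gap. Given a small target accuracy, take the largest $n$ for which this gap bound exceeds it. This gives the lower bounds in Theorems 1.1 and 1.2.

The upper bounds follow from Proposition 3.2 and, for grids, from cubes of side $c\varepsilon$.

If $N_{r,s}$ or $N_r$ is $O(\varepsilon^{-d/2})$, then Theorem 1.2 forces $m\le2^{r-1}D_r\le4^r/3$. Conversely, $r=\lfloor\log_2m\rfloor+4$ satisfies $D_{r-1}\ge2^{r-2}>2m$, so Proposition 3.3 applies. □

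EXAMPLE 4.2. Let $K=L=2$, the dimensions of the numerical example in Edirisinghe and Ziemba (1994). Up to logarithmic factors, the worst case requires $\varepsilon^{-4}$ cells for a grid, $\varepsilon^{-3}$ cells for two rounds, and $\varepsilon^{-2}$ cells for five rounds. Supplying all cell moments up to any fixed degree changes none of these exponents.

**5. Concluding remarks.** With about $\log_2m$ rounds, first and cross moments already attain the best exponent available from moments of any fixed degree. With few rounds, additional moments cannot make up the loss. When $m\ge2$, grids have the same worst-case exponent as is given by Lipschitz continuity alone.

These are worst-case statements in fixed dimension. The hard program and its distribution depend on $\varepsilon$, and the construction uses strongly dependent blocks. The upper bounds count cells for one first stage decision and do not bound running time. Two questions remain open: the exact exponent for general $r\ge3$, and the factor of two between the leading terms in Theorem 1.3.
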